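# Exact stability limits of discrete-time Zhang dynamics under time-varying Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract** The discrete-time Zhang dynamics (DTZD) model of Jin and Zhang has an $O(\tau^2)$ steady-state residual for every step-size $h\in(0,2)$ as the sampling gap $\tau$ tends to zero. This study asks when the model is stable at a given gap, or at all gaps, and answers the question for objectives that are quadratic in the decision variable. If the Hessian eigenvalues stay in a fixed positive interval with endpoint ratio $\kappa$, the worst-case growth factor of the error has a closed form, attained in dimension at most three. Exponential stability on this class holds for $h=1$ exactly when $\kappa<(3+\sqrt5)/2$, and it holds for no step-size once $\kappa\ge 21.266\ldots$. If only the relative speed of the Hessian is bounded, a second formula gives the sharp restriction on $\tau$ in every dimension $n\ge2$. Finally, we classify the explicit constant-coefficient Newton-type models that are stable in every dimension for all bounded, uniformly positive definite Hessian sequences. No consistent explicit linear multistep discretization of Zhang dynamics with a backward-difference time derivative and $h>0$ is among them.

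**Keywords** Time-varying optimization · Zhang dynamics (ZD) · Discrete-time · Step-size interval · Unconditional stability

## 1 Introduction

Many tasks in control and signal processing require the minimizer of a function that changes while it is being minimized. In [1], Jin and Zhang discretized continuous-time Zhang dynamics (CTZD) and obtained the DTZD model, which uses one Hessian solve and two gradients per update. They showed that its steady-state residual is $O(\tau^2)$ for $0<h<2$, against $O(\tau)$ for Newton-Raphson iteration (NRI). Multistep models of higher order were developed in [2, 3], and step-size intervals for further multistep models were found in [4]. Related prediction-correction methods were analyzed under sufficient conditions in [5]. High orders were obtained in [6] by extrapolating a cost with time-invariant Hessian, and in [7] by extrapolating past solutions. In [8], convergence certificates for first-order methods were computed by semidefinite programming.

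The interval $0<h<2$ and its multistep counterparts come from characteristic polynomials with constant coefficients. They describe a fixed problem in the limit $\tau\to0$. However, the DTZD model applies the inverse of the current Hessian to a gradient from the previous instant, so at a finite gap two different Hessians meet inside its feedback loop. This raises the question that A-stability [9] answers for differential equations: *on which problems is the model stable whatever the sampling gap, and can any model of its kind be stable on all of them?* To our knowledge, neither exact limits nor a classification has been given. We obtain both on quadratic objectives, a class that contains all three test problems of [1]. Two tools are borrowed. Proving a quadratic Lyapunov bound sharp by a rotating trajectory is an idea from robust control; see [10] and especially [11]. The classification uses a triangularization theorem of Kaplansky [12].

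Section 2 derives the error recursion, and Section 3 introduces a general class of models. Section 4 proves the two exact growth factors, a local extension of the stability results to nonquadratic objectives, and the classification. Section 5 gives examples, and Section 6 concludes.

## 2 Problem formulation and error dynamics

### 2.1 Problem formulation

Let $f(\mathbf x,t)$, $\mathbf x\in\mathbb R^n$, have gradient $\mathbf g(\mathbf x,t)$, Hessian $H(\mathbf x,t)$ and minimizer $\mathbf x^*(t)$. With $t_k=k\tau$ and $h>0$, the DTZD model [1, eq. (14)] is

$$\mathbf x_{k+1}=\mathbf x_k-H^{-1}(\mathbf x_k,t_k)\big((h+1)\mathbf g(\mathbf x_k,t_k)-\mathbf g(\mathbf x_k,t_{k-1})\big),\quad k\ge1. \tag{1}$$

It is started with $\mathbf x_1=\mathbf x_0-hH^{-1}(\mathbf x_0,t_0)\mathbf g(\mathbf x_0,t_0)$. Except in Corollary 2, we take

$$f(\mathbf x,t)=\tfrac12(\mathbf x-\mathbf x^*(t))^{\mathrm T}H(t)(\mathbf x-\mathbf x^*(t)), \tag{2}$$

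with $H(t)$ symmetric positive definite. Write $H_k=H(t_k)$ and $\mathbf x_k^*=\mathbf x^*(t_k)$. The sequence $(H_k)$ is *admissible* if all its eigenvalues lie in one compact subinterval of $(0,\infty)$. For any $\tau$, smooth convex interpolation realizes an admissible sequence by a smooth $H(t)$ with the same spectral bounds.

### 2.2 Error dynamics

Substituting (2) into (1), the error $\mathbf e_k=\mathbf x_k-\mathbf x_k^*$ satisfies

$$\mathbf e_{k+1}=(H_k^{-1}H_{k-1}-hI)\mathbf e_k+\mathbf w_k,\qquad \mathbf w_k=H_k^{-1}H_{k-1}(\mathbf x_k^*-\mathbf x_{k-1}^*)-(\mathbf x_{k+1}^*-\mathbf x_k^*). \tag{3}$$

Stability is therefore governed by

$$\mathbf e_{k+1}=(H_k^{-1}H_{k-1}-hI)\mathbf e_k. \tag{4}$$

The *growth factor* of a solution is $\limsup_k\|\mathbf e_k\|^{1/k}$. For a constant Hessian it is $|1-h|$, which gives the interval $0<h<2$.

Every solution of (4) occurs in the model itself, even from an exact start. Indeed, take $\mathbf x_0=\mathbf x_0^*=-\mathbf e_2/h$ and $\mathbf x_k^*=0$ for $k\ge1$. Then $\mathbf x_1=\mathbf x_0$ and $\mathbf x_2=-h\mathbf x_1=\mathbf e_2$, while $\mathbf w_k=0$ for $k\ge2$.

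## 3 General discrete-time models

With the linear activation function, CTZD reads $\dot{\mathbf x}=-H^{-1}(\gamma\mathbf g+\partial_t\mathbf g)$, so that $\mathbf g$ decays like $\exp(-\gamma t)$ along its trajectories. Put $h=\gamma\tau$. An explicit linear multistep formula, combined with a backward difference for $\partial_t\mathbf g$, gives

$$\sum_{i\ge0}\alpha_i\mathbf x_{k+1-i}=-\sum_{i\ge0}\beta_i\mathbf s_{k-i},\qquad \mathbf s_k=H_k^{-1}\sum_{j\ge0}\delta_j\mathbf g(\mathbf x_k,t_{k-j}). \tag{5}$$

The sums are finite and $\alpha_0=1$. With $\alpha(\zeta)=\sum\alpha_i\zeta^i$ and $\beta(\zeta)=\sum\beta_i\zeta^i$, consistency means

$$\alpha(1)=0,\qquad -\alpha'(1)=\beta(1)\ne0,\qquad \sum_j\delta_j=h,\qquad \sum_jj\delta_j=-1. \tag{6}$$

Model (1) is the simplest case.

More generally, a *linear model* stores $d$ sequences of vectors and extends each by one vector per update, in a fixed order. A vector is *available* if it was computed earlier in the same update or in one of a fixed number of preceding updates. Each new vector is a linear combination of available vectors, plus $H_k^{-1}$ times a linear combination of gradients. These gradients are taken at times $t_k,\dots,t_{k-m}$ and at linear combinations of available vectors. All coefficients are real constants. This class contains (5), NRI, and models with several stages or several Hessian solves per update.

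Let $\mathbf v_k\in\mathbb R^d\otimes\mathbb R^n$ be the difference between the new vectors of two runs on problem (2). Multiplying each update formula by $H_k$, and renumbering the updates, gives

$$\sum_{i,j=0}^m(C_{ij}\otimes H_{k-j})\mathbf v_{k-i}=0,\qquad k\ge0, \tag{7}$$

with arbitrary $\mathbf v_{-m},\dots,\mathbf v_{-1}$. The $C_{ij}$ are real $d\times d$ matrices. Since the model is explicit, $C_{00}$ is unit lower triangular and $C_{0j}$ is strictly lower triangular for $j\ge1$. We define the *symbol*

$$B(\xi,\eta)=\sum_{i,j=0}^mC_{ij}\,\xi^j\eta^{i-j}. \tag{8}$$

For (4), it is $1+h\eta-\xi$.

Let $\rho_0$ be the largest reciprocal modulus of a zero of $\det B(\zeta,\zeta)$, or $0$ if there is no zero. This is the largest growth factor for a constant Hessian. A model is *unconditionally stable* if every solution of (7) tends to zero, in every dimension and for every admissible sequence. This requires $\rho_0<1$.

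## 4 Theoretical analyses and results

We first bound the spectrum of the Hessian and leave its speed free, and then do the opposite. The general models are treated last.

**Theorem 1** *Let $h>0$, $\kappa>1$ and $K=(\kappa+1)/(2\sqrt\kappa)$. Define $\rho=\rho(h,\kappa)>0$ by*

$$\rho^2=\begin{cases}\dfrac{h(\kappa-1)^2}{\kappa}, & \text{if }(1+h)^2\le2hK(K+1)\quad\text{(case I)},\\[2ex] (1-h)^2+\dfrac{h(1+h)^2(K-1)^2}{(1+h)^2-h(K+1)^2}, & \text{otherwise}\quad\text{(case II)}.\end{cases} \tag{9}$$

*Consider the sequences with $\mu I\preceq H_k\preceq\kappa\mu I$, where $\mu>0$.*

1) *In every dimension, each solution of (4) satisfies $\|\mathbf e_k\|\le c\rho^{k-l}\|\mathbf e_l\|$ for $k\ge l$, where $c$ depends only on $h$ and $\kappa$.*
2) *For $n\ge2$ in case I, and for $n\ge3$ in case II, some such sequence has a solution with $\|\mathbf e_k\|=\rho^k\|\mathbf e_0\|\ne0$ for all $k$.*

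*Proof* Rescale the Hessians so that their eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$. For $\lambda$ in this interval, $C=(\lambda+\lambda^{-1})/2$ lies in $[1,K]$. Put $A=(1+h)/(2\sqrt h)\ge1$, so that case I reads $2A^2\le K(K+1)$. Set

$$b=\frac AK\quad\text{in case I},\qquad b=\frac{K+1}{2A}\quad\text{in case II}.$$

In both cases $0<b<1$. Write $b=\cos\vartheta$ with $0<\vartheta<\pi/2$, and put $u=\exp(\mathrm i\vartheta)$ and $\nu=\sqrt h\,u$.

1) Let $\mathbf y_k=H_{k-1}\mathbf e_k/\sqrt h$. Then (4) becomes

$$\mathbf y_{k+1}=\mathbf y_k-\sqrt h\,H_k\mathbf e_k,\qquad \mathbf e_{k+1}=\sqrt h\,H_k^{-1}\mathbf y_{k+1}.$$

Encode the real pair by the complex vector $\mathbf z_k=\mathbf y_k-u\mathbf e_k$. We have $\operatorname{Im}(\bar u\mathbf z_k)=-\mathbf y_k\sin\vartheta$ and $\operatorname{Im}\mathbf z_k=-\mathbf e_k\sin\vartheta$. Hence the recursion for the pair is equivalent to

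$$\mathbf z_{k+1}=-\frac1{\sin\vartheta}(I-\nu H_k^{-1})\operatorname{Im}\big(\bar u(I-\nu H_k)\mathbf z_k\big). \tag{10}$$

In a real orthonormal eigenbasis of $H_k$, the modulus of a coordinate with eigenvalue $\lambda$ is multiplied by at most

$$N(\lambda)=\frac{|(1-\nu/\lambda)(1-\nu\lambda)|}{\sin\vartheta}=\frac{\sqrt h\,|\nu+\nu^{-1}-2C|}{\sin\vartheta}.$$

Since $\nu+\nu^{-1}=2Ab+\mathrm i(\sqrt h-1/\sqrt h)\sin\vartheta$, we get

$$N(\lambda)^2=(1-h)^2+\frac{4h(C-Ab)^2}{1-b^2}. \tag{11}$$

In case I, $Ab\le(K+1)/2$, so the maximum over $C\in[1,K]$ is at $C=K$. It equals $(1-h)^2+4h(K^2-A^2)=4h(K^2-1)=\rho^2$. In case II, $Ab=(K+1)/2$, so the maximum is attained at both $C=1$ and $C=K$, and it is again $\rho^2$. Thus $\|\mathbf z_{k+1}\|\le\rho\|\mathbf z_k\|$. The claim follows from

$$\|\mathbf e_k\|\sin\vartheta\le\|\mathbf z_k\|\le\big(1+\sqrt{\kappa/h}\big)\|\mathbf e_k\|.$$

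2) Take $H=\operatorname{diag}(\lambda_j)$, with eigenvalues $(\kappa^{1/2},\kappa^{-1/2})$ in case I and $(\kappa^{1/2},\kappa^{-1/2},1)$ in case II. Then $N(\lambda_j)=\rho$ for every $j$. For positive weights $p_j$ with $p_1=p_2$, define $\mathbf z$ by

$$z_j=\mathrm iu\sqrt{p_j}\,\frac{1-\bar\nu\lambda_j}{|1-\nu\lambda_j|}.$$

One step of (10) with Hessian $H$ sends $\mathbf z$ to $\mathbf z'$, where

$$z_j'=-\sqrt{p_j}\,\frac{(1-\nu/\lambda_j)\,|1-\nu\lambda_j|}{\sin\vartheta}.$$

In particular, $\|\mathbf z'\|=\rho\|\mathbf z\|$.

Put $\chi(\lambda)=\bar u(1-\nu\lambda)/(1-\bar\nu\lambda)$. Then $z_j^2=-up_j\overline{\chi(\lambda_j)}$ and $(z_j')^2=\rho^2up_j\chi(1/\lambda_j)$. The weights are invariant under $\lambda\mapsto1/\lambda$, so

$$\rho^{-2}\mathbf z'^{\mathrm T}\mathbf z'-\mathbf z^{\mathrm T}\mathbf z=2u\sum_jp_j\operatorname{Re}\chi(\lambda_j). \tag{12}$$

Let $c_\pm=\frac12\big(\sqrt h\lambda^{\pm1}+(\sqrt h\lambda^{\pm1})^{-1}\big)\ge1$. Direct calculation gives

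$$\operatorname{Re}\chi(\lambda^{\pm1})=\frac{bc_\pm-1}{c_\pm-b},\qquad c_++c_-=2AC,\qquad c_+c_-=A^2+C^2-1,$$

and therefore

$$\operatorname{Re}\chi(\lambda)+\operatorname{Re}\chi(1/\lambda)=-\frac{2(A-bC)(C-bA)}{(c_+-b)(c_--b)}.$$

In case I this vanishes at $C=K$, so (12) is zero. In case II it is negative at $C=K$, because $A>bK$ and $K>bA$. It is positive at $C=1$, because $A>b$ and $1<bA$. A suitable positive ratio $p_3/p_1$ then makes (12) zero.

Consequently, $(\operatorname{Re}\mathbf z,\operatorname{Im}\mathbf z)$ and $\rho^{-1}(\operatorname{Re}\mathbf z',\operatorname{Im}\mathbf z')$ have the same Gram matrix. Hence $\mathbf z'=\rho R\mathbf z$ for a real orthogonal matrix $R$. Set

$$H_k=R^kHR^{-k},\qquad \mathbf z_k=\rho^kR^k\mathbf z,\qquad k\in\mathbb Z.$$

These satisfy (10). The corresponding real pair satisfies $\mathbf y_k=H_{k-1}\mathbf e_k/\sqrt h$ for every $k$. Thus $\mathbf e_k=\rho^kR^k\mathbf e_0$ is a nonzero solution of (4). In higher dimensions, append an identity block to each $H_k$. □

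**Corollary 1** *The set of step-sizes with $\rho(h,\kappa)<1$ is empty if and only if*

$$\kappa\ge\kappa_\infty=\Big(1+\sqrt2+\sqrt{2+2\sqrt2}\Big)^2=21.266\ldots.$$

*For $1<\kappa<\kappa_\infty$, it is an interval $(0,h^*)$ with $h^*<2$. For $2.05\le\kappa\le7.85$, its endpoint is $h^*=\kappa/(\kappa-1)^2$.*

*Proof* Write $\rho^2=(1-h)^2+4h\Delta$, where

$$\Delta=K^2-A^2\quad\text{in case I},\qquad \Delta=\frac{A^2(K-1)^2}{4A^2-(K+1)^2}\quad\text{in case II}.$$

The function $\Delta$ is continuous and strictly decreasing in $A$, with limit $(K-1)^2/4$. Moreover, $A^2+\Delta$ is nondecreasing in $A$. It is constant in case I, and in case II its derivative with respect to $A^2$ is

$$1-\frac{(K^2-1)^2}{(4A^2-(K+1)^2)^2}\ge0.$$

Now $\rho<1$ is equivalent to $h+4\Delta<2$. On $0<h\le1$, the left side increases from the limit $(K-1)^2$. On $h\ge1$, the quantity $\rho^2=4h(A^2+\Delta-1)$ increases. The set is therefore an interval $(0,h^*)$ with $h^*<2$, and it is nonempty exactly when $(K-1)^2<2$. This is the condition $\kappa<\kappa_\infty$.

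At $h=\kappa/(\kappa-1)^2$ we have $4hK^2=1+4h$, and the condition for case I reduces to $4h^4-12h^2-4h+1\le0$. This holds throughout the stated range of $\kappa$. □

*Remark 1* For $h=1$, Theorem 1 gives $\rho=\sqrt\kappa-1/\sqrt\kappa$, so the limit on $\kappa$ is the square of the golden ratio. For small $h$, it gives $\rho^2=1-\big(2-(K-1)^2\big)h+O(h^2)$. Reducing the step-size therefore cannot restore stability beyond $\kappa_\infty$.

**Theorem 2** *Let $\omega>0$ and suppose that $-\omega H(t)\preceq\dot H(t)\preceq\omega H(t)$ for all $t$. Put*

$$r=\exp(\omega\tau/2),\qquad \tilde\rho=\max\{r-h/r,\ hr-1/r\}.$$

1) *Every solution of (4) satisfies $\|H_k^{1/2}\mathbf e_{k+1}\|\le\tilde\rho\,\|H_{k-1}^{1/2}\mathbf e_k\|$.*
2) *For each $n\ge2$, the supremum of the growth factors over smooth periodic $H(t)$ obeying this bound is $\tilde\rho$.*

*In particular, $\tilde\rho<1$ if and only if*

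$$\omega\tau<2\ln\frac{1+\sqrt{1+4h}}{2\max\{1,h\}}. \tag{13}$$

*Proof* 1) The speed bound gives $r^{-2}H_k\preceq H_{k-1}\preceq r^2H_k$. Thus $M=H_k^{-1/2}H_{k-1}^{1/2}$ has singular values $\sigma\in[1/r,r]$. By (4),

$$H_k^{1/2}\mathbf e_{k+1}=(M-hM^{-\mathrm T})H_{k-1}^{1/2}\mathbf e_k.$$

The singular value decomposition of $M$ shows that $M-hM^{-\mathrm T}$ has singular values $|\sigma-h/\sigma|\le\tilde\rho$. Solving $\tilde\rho<1$ for $r$ gives (13).

2) It suffices to treat $n=2$. Fix $1<s<r$, and put

$$D=\operatorname{diag}(s,1/s),\qquad a_+=s-h/s,\qquad a_-=1/s-hs.$$

We construct periodic sequences with $s^{-2}H_{k-1}\preceq H_k\preceq s^2H_{k-1}$ whose growth factors approach $\max|a_\pm|$. If $h=1$, alternate $I$ and $D^{-2}$. The product of the two transition matrices is $a_+a_-I$, and $|a_+|=|a_-|$, as required.

Now let $h\ne1$, so that $|a_+|\ne|a_-|$. Choose noncommuting positive definite matrices $F,G$ of determinant one, so close to $I$ that the loop $I,F,G,I$ respects the above bounds. The transition matrix of this loop is

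$$W=(G-hI)(G^{-1}F-hI)(F^{-1}-hI).$$

Its only terms that need not be symmetric are $-hGF^{-1}$ and $h^2G^{-1}F$. Using $F^{-1}=(\operatorname{tr}F)I-F$, and the same identity for $G$, we obtain

$$W-W^{\mathrm T}=h(1-h)(GF-FG)\ne0.$$

Conjugate $F$ and $G$ by a rotation that diagonalizes $W+W^{\mathrm T}$. Then $W_{12}W_{21}\ne0$.

For a positive integer $l$, form a cycle of $2l+6$ steps as follows:

- go from $I$ to $D^{-2l}$ through the powers of $D^{-2}$;
- traverse the loop with each of its matrices $X$ replaced by $D^{-l}XD^{-l}$;
- return to $I$ through the powers of $D^{-2}$;
- traverse the original loop.

The transition matrix of the cycle is

$$W(D^{-2}-hI)^lD^lWD^{-l}(D^2-hI)^l=W\operatorname{diag}(a_-^l,a_+^l)\,W\operatorname{diag}(a_+^l,a_-^l).$$

Its trace is

$$W_{12}W_{21}(a_+^{2l}+a_-^{2l})+(W_{11}^2+W_{22}^2)(a_+a_-)^l.$$

The $(2l+6)$th root of the absolute trace tends to $\max|a_\pm|$. The spectral radius is at least half the absolute trace, so the growth factors approach this value.

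It remains to interpolate. On $[t_{k-1},t_k]$, put

$$H(t)=H_{k-1}^{1/2}\exp(\psi(t)\Lambda)H_{k-1}^{1/2},\qquad \Lambda=\log\big(H_{k-1}^{-1/2}H_kH_{k-1}^{-1/2}\big).$$

Since $\|\Lambda\|\le2\ln s<\omega\tau$, we can choose a smooth $\psi$ that goes from $0$ to $1$, is constant near both ends, and satisfies $|\dot\psi|\,\|\Lambda\|\le\omega$. This gives a smooth periodic $H(t)$ with the required speed bound. Letting $s\to r$ gives $\max|a_\pm|\to\tilde\rho$. □

*Remark 2* Take $h=\gamma\tau$, as in the derivation of (1) from CTZD. If $\omega<2\gamma$, then (13) holds for all small $\tau$. If $\omega\ge2\gamma$, then $r^2-r>\ln r\ge h$, and so $\tilde\rho>1$ for *every* $\tau>0$. Each gap then admits a periodic problem of relative speed at most $\omega$ on which DTZD diverges, although CTZD converges on it at rate $\gamma$. That problem depends on $\tau$, so this does not conflict with the asymptotic result of [1].

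**Corollary 2** *Let $f$, not necessarily quadratic, have a Hessian that is Lipschitz in $\mathbf x$ uniformly in $t$. Put $H(t)=H(\mathbf x^*(t),t)$. Suppose that $(H_k)$ is admissible, and that Theorem 1 applies with $\rho<1$ or Theorem 2 applies with $\tilde\rho<1$. If $\varepsilon=\sup_k\|\mathbf x_{k+1}^*-\mathbf x_k^*\|$ and $\|\mathbf e_1\|$ are small enough, model (1) satisfies*

$$\limsup_{k\to\infty}\|\mathbf e_k\|\le c\Big(\sup_k\|\mathbf w_k\|+\varepsilon^2\Big).$$

*Here $c$ and the smallness condition depend only on $h$, the contraction factor, the spectral bounds and the Lipschitz constant. For quadratic $f$, no smallness is needed and the term $\varepsilon^2$ is absent.*

*Proof* Each theorem supplies norms $|\cdot|_k$, uniformly equivalent to the Euclidean norm, in which (4) contracts by a factor $\theta<1$. Taylor expansion at the minimizers gives (3) with a remainder $O(\|\mathbf e_k\|^2+\varepsilon^2)$, which is zero for quadratic $f$. Hence

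$$|\mathbf e_{k+1}|_{k+1}\le\theta|\mathbf e_k|_k+c_1\big(\|\mathbf w_k\|+\varepsilon^2+|\mathbf e_k|_k^2\big).$$

Since $\mathbf w_k=O(\varepsilon)$, induction preserves $c_1|\mathbf e_k|_k\le(1-\theta)/2$ when $\varepsilon$ and $\mathbf e_1$ are small. Summing the resulting geometric series gives the bound. □

When $\dot H$, $\dot{\mathbf x}^*$ and $\ddot{\mathbf x}^*$ are bounded, both $\mathbf w_k$ and $\varepsilon^2$ are $O(\tau^2)$.

We now ask whether any linear model escapes such restrictions. We use Kaplansky's theorem [12, Chap. 2]: *a multiplicative semigroup of complex square matrices on which the trace is constant is simultaneously triangularizable.*

**Theorem 3** *A linear model with $\rho_0<1$ is unconditionally stable if and only if*

$$B(\xi,\eta)=B_1(\xi)\,U(\xi,\eta)\,B_2(\eta)\qquad\text{for }|\xi|=|\eta|=1, \tag{14}$$

*where $B_1,B_2,U$ are complex $d\times d$ matrix functions and $U$ is upper triangular with unit diagonal. More precisely, the following hold.*

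1) *If (14) holds, every solution of (7) has growth factor at most $\rho_0$, for every admissible sequence in every dimension.*
2) *If no such factorization exists, then in some fixed dimension the growth factors are unbounded as $(H_k)$ ranges over the admissible sequences.*

*Proof* On the unit circle, define $\Gamma(\xi,\eta)=B(\xi,\xi)^{-1}B(\xi,\eta)$. Call any matrix of the form

$$\Gamma(\zeta_1,\zeta_2)\Gamma(\zeta_2,\zeta_3)\cdots\Gamma(\zeta_l,\zeta_1)$$

a *loop product*.

1) Write $B(\xi,\eta)=P(\xi)Q(\eta)$. Here $P(\xi)=[I,\xi I,\dots,\xi^mI]$, and $Q(\eta)$ is the block column with blocks $\sum_iC_{ij}\eta^{i-j}$, $0\le j\le m$. The matrix

$$\Pi(\zeta)=Q(\zeta)B(\zeta,\zeta)^{-1}P(\zeta)$$

is idempotent. By cyclicity, $\operatorname{tr}(\Pi(\zeta_1)\cdots\Pi(\zeta_l))$ is the trace of a loop product.

In (14), the matrices $B_1$ and $B_2$ are invertible because $B(\zeta,\zeta)$ is. It follows that each loop product is similar to a unit upper triangular matrix and has trace $d$. By Kaplansky's theorem, one constant change of basis makes all $\Pi(\zeta)$, $|\zeta|=1$, upper triangular. Each diagonal entry is continuous and takes values in $\{0,1\}$, so it is a constant $\pi_a$.

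Let $S$ be the delay operator, $(S\mathbf v)_k=\mathbf v_{k-1}$. Let $\mathcal H$ denote multiplication by $H_k$ in the factor $\mathbb R^n$, and put $\mathcal E=\mathcal H-I$. Extend a solution by $\mathbf v_k=0$ and $H_k=I$ for $k<-m$. Then (7) becomes

$$P(S)\mathcal HQ(S)\mathbf v=\boldsymbol\varphi,$$

where $\boldsymbol\varphi$ has finite support. Laurent series in $S$ with finitely many negative powers act on sequences that vanish for all sufficiently negative $k$. With $\mathbf X=Q(S)\mathbf v$, we therefore have

$$\mathbf v=B(S,S)^{-1}\big(\boldsymbol\varphi-P(S)\mathcal E\mathbf X\big),\qquad \mathbf X+\Pi(S)\mathcal E\mathbf X=\mathbf Y,$$

where $\mathbf Y=Q(S)B(S,S)^{-1}\boldsymbol\varphi$.

Let $\mathcal D$ be the space of such sequences that are $O(\theta^k)$ for every $\theta>\rho_0$. It contains $\mathbf Y$. It is preserved by $\mathcal E$ and $\mathcal H^{-1}$, and by the entries of $P(S)$, $B(S,S)^{-1}$ and $\Pi(S)$. The change of basis above commutes with $\mathcal E$. In that basis, the equation for $\mathbf X$ has rows

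$$(I+\pi_a\mathcal E)\mathbf X^a=\mathbf Y^a-\sum_{b>a}\Pi_{ab}(S)\mathcal E\mathbf X^b.$$

The operator on the left is $I$ or $\mathcal H$. Back substitution gives $\mathbf X\in\mathcal D$, and then $\mathbf v\in\mathcal D$.

2) Suppose that in each dimension $n$ all growth factors are at most some finite $L_n$. We derive (14). A Hermitian positive definite matrix on $\mathbb C^l$ is a real symmetric positive definite matrix on $\mathbb R^{2l}$, so complex Hessians may be used.

Fix $l\ge2$ and $\Theta=\operatorname{diag}(\zeta_1,\dots,\zeta_l)$ with $|\zeta_a|=1$. For Hermitian $H\succ0$, take $H_k=\Theta^{-k}H\Theta^k$ and define

$$T_H(z)=\sum_{i,j}z^i\,C_{ij}\otimes\Theta^jH\Theta^{i-j}.$$

If $T_H(z)\mathbf v=0$ with $z\ne0$, then $\mathbf v_k=z^{-k}(I\otimes\Theta^{-k})\mathbf v$ solves (7). Explicitness gives $\det T_H(0)=(\det H)^d$. Thus

$$p_H(z)=\frac{\det T_H(z)}{(\det H)^d}$$

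has constant term $1$ and degree at most $mdl$, and its zeros have reciprocal modulus at most $L_{2l}$. Therefore $|p_H(1)|\le(1+L_{2l})^{mdl}$ for all $H\succ0$.

Along $H=\exp(tE)$ with $E$ Hermitian, $p_H(1)$ is a finite linear combination of real exponentials in $t$. Such a function is bounded on $\mathbb R$ only if it is constant. Hence

$$\det T_H(1)=(\det H)^d\det T_I(1) \tag{15}$$

for all $H\succ0$. Both sides are polynomials in the entries of $H$, so (15) holds for every complex matrix $H$.

After the tensor factors are interchanged, $T_H(1)$ has blocks $H_{ab}B(\zeta_a,\zeta_b)$. Take $H=I-tJ$, where $J$ is the cyclic permutation matrix with $J_{a,a+1}=J_{l,1}=1$. Then (15) becomes

$$\det\big(I-t^l\,\Gamma(\zeta_1,\zeta_2)\cdots\Gamma(\zeta_l,\zeta_1)\big)=(1-t^l)^d.$$

Thus every loop product has all eigenvalues equal to $1$.

The loop products with $\zeta_1=1$ form a semigroup with constant trace $d$. By Kaplansky's theorem, there is a constant matrix $V$ such that

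$$U(\xi,\eta)=V^{-1}\Gamma(1,\xi)\Gamma(\xi,\eta)\Gamma(\eta,1)V$$

is always unit upper triangular. In particular, all the factors are invertible. We obtain (14) with $B_1(\xi)=B(\xi,\xi)\Gamma(1,\xi)^{-1}V$ and $B_2(\eta)=V^{-1}\Gamma(\eta,1)^{-1}$. □

**Corollary 3** *No model (5) satisfying (6) with $h\ne0$ is unconditionally stable, whatever its order and number of steps.*

*Proof* Store the pair $(\mathbf s_k,\mathbf x_{k+1})$. The symbol is

$$B(\xi,\eta)=\begin{bmatrix}1&-\sum_j\delta_j\xi^j\eta^{1-j}\\ \beta(\eta)&\alpha(\eta)\end{bmatrix},\qquad \det B=\alpha(\eta)+\beta(\eta)\sum_j\delta_j\xi^j\eta^{1-j}.$$

Under unconditional stability, (14) makes $\det B$ a function of $\xi$ times a function of $\eta$. The coefficients of the powers of $\xi$ are then proportional functions of $\eta$. They are $\alpha+\delta_0\eta\beta$ and $\delta_j\eta^{1-j}\beta$ for $j\ge1$.

Hence at most one $\delta_j$ with $j\ge1$ is nonzero. By (6), exactly one is, and it equals $-1/j$. Proportionality also gives $\alpha+\delta_0\eta\beta=c\,\eta^{1-j}\beta$ for a constant $c$. Setting $\eta=1$ yields $c=\delta_0$. Differentiating at $\eta=1$ yields $\alpha'(1)=-j\delta_0\beta(1)$, so $\delta_0=1/j$. Therefore $h=\delta_0+\delta_j=0$, a contradiction. □

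*Remark 3* Second-order accuracy is compatible with unconditional stability outside family (5)–(6). For example, move the feedback term to the older gradient and extrapolate outside the loop:

$$\mathbf y_{k+1}=\mathbf y_k-H_k^{-1}\big(\mathbf g(\mathbf y_k,t_k)-(1-h)\mathbf g(\mathbf y_k,t_{k-1})\big),\qquad \mathbf x_{k+1}=2\mathbf y_{k+1}-\mathbf y_k.$$

This uses the same number of gradients and solves as (1). On (2), it gives

$$H_k(\mathbf y_{k+1}-\mathbf x_k^*)=(1-h)H_{k-1}(\mathbf y_k-\mathbf x_{k-1}^*).$$

For $0<h<2$ and any admissible sequence, the error is thus $-(\mathbf x_{k+1}^*-2\mathbf x_k^*+\mathbf x_{k-1}^*)$ plus an exponentially decaying term. For $h=1$, this is NRI followed by the known extrapolation of past solutions; see [7].

## 5 Numerical illustration

All numbers in this section are evaluated from the formulas and are not simulation results. Table 1 lists the limits for the step-sizes $h<2$ tested in [1]. Each of its two rows is a sufficient condition for stability, and each is sharp in its own class for $n\ge2$.

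**Table 1** Strict upper limits on $\kappa$ and $\omega\tau$ for DTZD model (1)

| $h$ | 0.50 | 0.75 | 1.00 | 1.25 | 1.50 | 1.75 |
|---|---|---|---|---|---|---|
| $\kappa$, for any sampling gap | 3.732 | 3.000 | 2.618 | 2.380 | 2.215 | 2.094 |
| $\omega\tau$, for any conditioning | 0.624 | 0.811 | 0.962 | 0.644 | 0.390 | 0.179 |

### 5.1 Example 1

Let a planar Hessian with eigenvalue ratio $\kappa$ rotate through the angle $\phi$ per sample. In the rotating frame, (4) has a constant matrix with trace $2(1-h)\cos\phi$ and determinant $(1-h)^2-h(\kappa-1)^2\kappa^{-1}\sin^2\phi$. Its eigenvalues are

$$(1-h)\cos\phi\pm|\sin\phi|\sqrt{h(\kappa-1)^2/\kappa-(1-h)^2}.$$

When the root is real, their largest modulus over $\phi$ is $\sqrt h(\kappa-1)/\sqrt\kappa$, in agreement with case I of (9). For $h=1$, $\phi=0.01$ and $\kappa=4\times10^4$, the error approximately doubles at each update.

### 5.2 Example 2

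Let $\kappa=25$ and $h=0.01$. This is case II, with $K=2.6$ and $\rho^2\approx1.0094$. The three-dimensional construction in Theorem 1 therefore diverges, although $h$ is only one two-hundredth of the classical limit.

### 5.3 Example 3

The third test problem of [1] has Hessian blocks $\begin{bmatrix}8&2\sin t\\2\sin t&4\end{bmatrix}$. A constant change of variables only conjugates (4). After scaling the diagonal entries to one, the eigenvalues are $1\pm\sin t/(2\sqrt2)$, and so $(\kappa-1)^2/\kappa=4/7$. By Corollary 1, DTZD is stable on this problem for every $0<h<7/4$, at every sampling gap and for any number of blocks.

## 6 Conclusions

On quadratic objectives, the worst-case growth factor of the DTZD model has been determined under a bound on the Hessian spectrum for $n\ge3$, and under a bound on its relative speed for $n\ge2$. The resulting stability conditions extend locally to nonquadratic objectives. Unconditional stability of linear models has been characterized by factorization (14), which excludes every discretization (5)–(6) with $h>0$. Two questions are left open: the exact factor in case II of Theorem 1 for $n=2$, and the exact factor when the spectrum and the speed are bounded simultaneously.

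## References

1. Jin, L., Zhang, Y.: Continuous and discrete Zhang dynamics for real-time varying nonlinear optimization. Numer. Algor. **73**, 115–140 (2016)
2. Jin, L., Zhang, Y.: Discrete-time Zhang neural network for online time-varying nonlinear optimization with application to manipulator motion generation. IEEE Trans. Neural Netw. Learn. Syst. **26**, 1525–1531 (2015)
3. Guo, D., Lin, X., Su, Z., Sun, S., Huang, Z.: Design and analysis of two discrete-time ZD algorithms for time-varying nonlinear minimization. Numer. Algor. **77**, 23–36 (2018)
4. Sun, M., Tian, M., Wang, Y.: Multi-step discrete-time Zhang neural networks with application to time-varying nonlinear optimization. Optimization Online, preprint 6960 (2018)
5. Simonetto, A., Mokhtari, A., Koppel, A., Leus, G., Ribeiro, A.: A class of prediction-correction methods for time-varying convex optimization. IEEE Trans. Signal Process. **64**, 4576–4591 (2016)
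6. Bastianello, N., Carli, R., Simonetto, A.: Extrapolation-based prediction-correction methods for time-varying convex optimization. arXiv:2004.11709
7. Kamijima, T., Marumo, N., Takeda, A.: A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798
8. Jakob, F., Iannelli, A.: A linear parameter-varying framework for the analysis of time-varying optimization algorithms. Preprint (2025)
9. Dahlquist, G.: A special stability problem for linear multistep methods. BIT **3**, 27–43 (1963)
10. Meinsma, G., Iwasaki, T., Fu, M.: When is (D,G)-scaling both necessary and sufficient. IEEE Trans. Autom. Control **45**, 1755–1759 (2000)
11. Van Scoy, B., Lessard, L.: Integral quadratic constraints: exact convergence rates and worst-case trajectories. arXiv:1903.07668
12. Radjavi, H., Rosenthal, P.: Simultaneous Triangularization. Springer, New York (2000)
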